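\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,geometry,hyperref}

\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\assign}{\coloneqq}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\Bin}{Bin}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{The Information in Batches of Unpaired Points\\ via Cumulant Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
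\maketitle

\begin{abstract}
We determine how much a batch of unpaired points reveals about the law of the hidden clusters from which it is superposed. A cluster has at most $K$ points, such as the successive positions of a particle or the markers on a molecular complex, and each point may escape detection. We prove that the Bhattacharyya distance between any two such models agrees with an explicit squared $L^2$ distance between their factorial cumulant measures, up to factors depending only on $K$ and the detection probability. The result is non-asymptotic and requires neither densities nor regularity. It carries the Hellinger formula and the Kakutani dichotomy over from Poisson processes to these cluster processes. As applications, we obtain the minimax rate for learning the law of trajectories from $K$ unlabeled snapshots, the exact condition under which a single batch reveals dependence, and the density at which an image is most informative about molecular complexes.
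\end{abstract}

%------------------------------------------------------------------
\section{Introduction}
%------------------------------------------------------------------
Suppose that we have to decide between two laws $P$ and $P'$ from $N$ independent observations. The difficulty of this task is measured by the Bhattacharyya distance
\[
B(P,P')\assign-\log\int\sqrt{\mathrm dP\,\mathrm dP'},
\]
since the least possible sum of the two error probabilities lies between $\frac12e^{-2NB}$ and $e^{-NB}$. In this paper an observation is a \emph{batch}: many independent groups of points are pooled, and it is not recorded which points belong together. The likelihood is then a sum over all groupings. It is a permanent already for groups of two, and $B$ cannot be read off from it.

\paragraph{Dynamical systems.}
Beier, Bi, Sarrazin, Schmitzer and Steidl \cite{Beier} estimate a transfer operator from batches that consist of two snapshots of $M$ indistinguishable particles. They observed numerically that the information in a batch does not vanish for large $M$, and asked for a quantitative analysis. For parametric families of bounded densities, a convergence rate that is uniform in large $M$ was proved in \cite{BSS}. A single batch is the broken sample of DeGroot and Goel \cite{DG}. Bai and Hsing \cite{BH} and Jiao, Wu and Xu \cite{JWX} determined when it distinguishes a law of pairs from the product of its marginals. Their impossibility results rest on an exact second moment formula in terms of singular values, which is particular to pairs. On a finite alphabet, the loss of information about interactions of higher order is studied in \cite{Tables}. These results do not cover two general laws of trajectories over three or more snapshots, as needed to detect memory in a dynamical system.

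\paragraph{Colocalization.}
In fluorescence microscopy the groups are markers bound to one molecular complex. Both \cite{Beier} and \cite{BSS} point out that a realistic model must include markers that are invisible or unbound. Complexes may also carry more than two markers. It has long been known that the signal-to-noise ratio of pair correlations saturates at high concentration \cite{Koppel}. Such computations concern particular statistics and leave open whether the full likelihood could do better. The following model contains both applications.

\begin{assumption}[Sample generation]\label{asp}
A cluster is a nonempty multiset of at most $K$ points. For each batch, clusters are drawn from a Poisson process with a finite intensity measure $\Lambda_0$. Each of their points is detected independently with probability $\eta\in(0,1)$. Only the union of the detected points is observed.
\end{assumption}

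Labels, such as the time of a snapshot or the colour of a marker, are regarded as part of a point. For $K=1$ a batch is a Poisson process, and $B=\frac12\int(\sqrt{\mathrm d\Lambda}-\sqrt{\mathrm d\Lambda'})^2$ in terms of the two observed intensities, see \cite[Thm.~5.3]{Leskela} and the references there. Our main result extends this formula, up to constants, to every $K$:
\begin{equation}\label{eq:intro}
B(P,P')\asymp\sum_{k=1}^K\int\frac{(\mathrm d\kappa_k-\mathrm d\kappa_k')^2}{\mathrm d\bar\alpha_k}.
\end{equation}
Here $\kappa_k$ and $\kappa_k'$ are the intensities of $k$-tuples that stem from one cluster. The measure $\bar\alpha_k$ is the intensity of all $k$-tuples, including accidental ones, in the union of one batch from each model. The constants depend only on $K$ and $\eta$. Thus \eqref{eq:intro} covers sparse batches whose clusters are visible, dense batches in which only fluctuations are informative, and all regimes in between, also for singular laws. For $\eta=1$ the formula is false in general, and we treat this case only for densities bounded from above and below.

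\paragraph{Outline of the paper.}
Notation is fixed in Section~\ref{sec:not}. In Section~\ref{sec:fun}, we introduce the right-hand side of \eqref{eq:intro}, state the main result as Theorem~\ref{thm:main} and derive two properties of this functional. The theorem is proved in Section~\ref{sec:proof}. Section~\ref{sec:ext} contains a Kakutani dichotomy for infinite batches and a version for batches of fixed size, whose proof is given in Appendix~\ref{app}. Section~\ref{sec:ex} applies the results to trajectories and colocalization, and Section~\ref{sec:con} lists open questions.

%------------------------------------------------------------------
\section{Notation}\label{sec:not}
%------------------------------------------------------------------
Let $\X$ be a standard Borel space and $[K]\assign\{1,\dots,K\}$. A \emph{cloud} is a finite multiset $z$ in $\X$, identified with its counting measure. We write $\cZ$ for the space of clouds, $0$ for the empty cloud and $|z|$ for the number of points. The sums $\sum_{x\in z}$ and $\sum_{b\subseteq z}$ respect multiplicities, so they have $|z|$ and $2^{|z|}$ terms. The space of clusters is $\cZ_K\assign\{c\in\cZ:1\le|c|\le K\}$, and functions on $\cZ_K$ are extended by zero. The convolution $\gamma*\gamma'$ of measures on $\cZ$ is the image of $\gamma\otimes\gamma'$ under addition.

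For a signed measure $\gamma$ and a measure $\nu$, let
\[
\|\gamma\|_\nu^2\assign\int\Big(\frac{\mathrm d\gamma}{\mathrm d\nu}\Big)^2\diff\nu
\]
if $\gamma\ll\nu$, and $\|\gamma\|_\nu\assign\infty$ otherwise. Note that $\nu\le C\nu'$ implies $\|\gamma\|_{\nu'}^2\le C\|\gamma\|^2_\nu$. We set $\rho\assign e^{-B}$ and call a measurable function \emph{admissible} if it lies between two positive constants. We will use the standard relations
\begin{align}
\KL(P|P')&=\sup_{F\text{ admissible}}\Big\{\int\log F\diff P-\log\int F\diff P'\Big\},\label{eq:DV}\\
2B(P,P')&\le\KL(P''|P)+\KL(P''|P')\label{eq:mid}
\end{align}
for probability measures $P,P',P''$. Further, $\psi(v)\assign e^v-1-v$, so that $\psi(v)\ge\frac12v_+^2$.

Unless stated otherwise, constants $C$ and those implied by $\lesssim$ and $\asymp$ depend only on $K$ and on the number $\beta$ from Definition~\ref{def:her}.

%------------------------------------------------------------------
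\section{Cumulant functional}\label{sec:fun}
%------------------------------------------------------------------
We describe the law of a batch and state the main result in Subsection~\ref{sec:model}. Subsection~\ref{sec:basic} provides the combinatorial part of its proof.

\subsection{Modeling and main result}\label{sec:model}
Let $\Lambda$ be a finite measure on $\cZ_K$ and $\omega$ a Poisson process with intensity $\Lambda$. The batch $Z\assign\sum_{c\in\omega}c$ has the law
\begin{equation}\label{eq:law}
P_\Lambda\assign e^{-\Lambda(\cZ_K)}\sum_{n\ge0}\frac{\Lambda^{*n}}{n!},
\end{equation}
and $\E_\Lambda$ denotes the corresponding expectation.

\begin{definition}[Cumulant functional]
The {\rm cumulant measure} $\kappa_\Lambda$ and the {\rm moment measure} $\alpha_\Lambda$ on $\cZ_K$ are given by
\[
\int f\diff\kappa_\Lambda\assign\int\sum_{0\ne b\subseteq c}f(b)\diff\Lambda(c),
\qquad
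\alpha_\Lambda\assign\sum_{m=1}^K\frac{\kappa_\Lambda^{*m}}{m!}\Big|_{\cZ_K}.
\]
The first formula is also used for signed $\Lambda$. For two measures $\Lambda,\Lambda'$ and $\bar\Lambda\assign\Lambda+\Lambda'$, we denote the associated measures by $\kappa,\kappa',\bar\kappa$ and $\alpha,\alpha',\bar\alpha$. The {\rm cumulant functional} is
\[
J=J(\Lambda,\Lambda')\assign\|\kappa-\kappa'\|^2_{\bar\alpha}.
\]
\end{definition}

Up to a factor $k!$, the parts of $\kappa_\Lambda$ and $\alpha_\Lambda$ on clouds with $k$ points are the factorial cumulant and moment measures of order $k$ of $Z$.

Missed detections are described by the \emph{thinning operator} and its generator,
\[
T_\eta g(z)\assign\sum_{b\subseteq z}\eta^{|b|}(1-\eta)^{|z|-|b|}g(b),
\qquad
Rg(z)\assign\sum_{x\in z}\big(g(z-x)-g(z)\big).
\]
We allow every $\eta>0$ and define the signed measure $\Lambda T_\eta$ on $\cZ_K$ by $\int f\diff(\Lambda T_\eta)\assign\int T_\eta f\diff\Lambda$. It holds
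\begin{equation}\label{eq:thin}
T_\eta T_{\eta'}=T_{\eta\eta'},\qquad
\eta\,\partial_\eta T_\eta=-RT_\eta=-T_\eta R,\qquad
\kappa_{\Lambda T_\eta}=\eta^{|\cdot|}\kappa_\Lambda .
\end{equation}
Indeed, for parameters in $[0,1]$ these are elementary properties of independent deletion, and both sides are polynomials in the parameters. For $\eta\le1$ we have $\E_\Lambda T_\eta g=\E_{\Lambda T_\eta}g$. Hence the batch in Assumption~\ref{asp} has the law $P_\Lambda$ with $\Lambda=\Lambda_0T_\eta$, and $\Lambda\ge(1-\eta)^{K-1}\kappa_\Lambda$. This inequality is all that we need from the detection model.

\begin{definition}[Hereditary intensity]\label{def:her}
For $\beta\in(0,1]$, we call $\Lambda$ {\rm $\beta$-hereditary} if $\Lambda\ge\beta\kappa_\Lambda$.
\end{definition}

\begin{theorem}[Information in a batch]\label{thm:main}
Let $\Lambda,\Lambda'$ be finite measures on $\cZ_K$.
\begin{itemize}
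\item[i)] It holds $J(\Lambda,\Lambda')\le C\,B(P_\Lambda,P_{\Lambda'})$, where $C$ depends only on $K$.
\item[ii)] If $\Lambda,\Lambda'$ are $\beta$-hereditary, then $B(P_\Lambda,P_{\Lambda'})\le C\,J(\Lambda,\Lambda')$, where $C$ depends only on $K$ and $\beta$.
\end{itemize}
\end{theorem}

Under Assumption~\ref{asp}, the number of batches needed to separate two models at a fixed error level is therefore of the order $1+1/J$.

\begin{remark}[Perfect detection]\label{rem:perfect}
Part ii) fails without heredity. Let $\X=\{x,y\}$, $\Lambda=M\delta_{x+y}$ and $\Lambda'=M(\delta_x+\delta_y)$. Then $J=M^2/(M+4M^2)\le\frac14$. However, the counts at $x$ and $y$ always agree under $P_\Lambda$ and rarely agree under $P_{\Lambda'}$, so $B\to\infty$ as $M\to\infty$.
\end{remark}

\subsection{Basic properties of the cumulant functional}\label{sec:basic}
We use the calculus of subclouds, see \cite{KK}. For a cloud $c$ and a finite signed measure $\Delta$ on $\cZ_K$, consider the commuting operators
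\[
D_cg(z)\assign g(z+c)-g(z),\qquad A_\Delta\assign\int D_c\diff\Delta(c).
\]
Thinning acts separately on $z$ and $c$, so that
\begin{equation}\label{eq:inter}
A_\Delta T_\eta=T_\eta A_{\Delta T_\eta}.
\end{equation}
If $f$ is bounded and vanishes on clouds with more than $k$ points, we call $\Psi_f(z)\assign\sum_{b\subseteq z}f(b)$ a \emph{polynomial} of degree at most $k$. It satisfies
\begin{equation}\label{eq:poly}
D_{c_1}\cdots D_{c_m}\Psi_f(z)=\sum_{b_0\subseteq z}\ \sum_{0\ne b_1\subseteq c_1}\cdots\sum_{0\ne b_m\subseteq c_m}f(b_0+\dots+b_m).
\end{equation}
In particular, $A_\Delta$ lowers the degree, and $e^{A_\Delta}\Psi_f$ is a finite sum of polynomials.

The first lemma exploits the loss of the grouping: a perturbation of one cluster can be distributed over several clusters.

\begin{lemma}[Splitting]\label{lem:split}
If $\|\kappa_\Delta\|_{\alpha_\Lambda}<\infty$, then every bounded $g$ satisfies
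\[
|A_\Delta g(0)|^2\lesssim\|\kappa_\Delta\|^2_{\alpha_\Lambda}\sum_{m=1}^K\int\big(D_{c_1}\cdots D_{c_m}g(0)\big)^2\diff\kappa_\Lambda^{\otimes m}.
\]
\end{lemma}

\begin{proof}
Set $\partial_b\assign\prod_{x\in b}D_x$. From $\mathrm{Id}+D_c=\prod_{x\in c}(\mathrm{Id}+D_x)$ we get
\[
D_c=\sum_{0\ne b\subseteq c}\partial_b,\qquad \partial_b=\sum_{0\ne a\subseteq b}(-1)^{|b|-|a|}D_a\quad(b\ne0).
\]
The first identity gives $A_\Delta g(0)=\int\partial_bg(0)\diff\kappa_\Delta(b)$. By the Cauchy--Schwarz inequality, the definition of $\alpha_\Lambda$ and $\partial_{b+b'}=\partial_b\partial_{b'}$, it follows that
\[
|A_\Delta g(0)|^2\le\|\kappa_\Delta\|^2_{\alpha_\Lambda}\sum_{m=1}^K\int\big(\partial_{b_1}\cdots\partial_{b_m}g(0)\big)^2\diff\kappa_\Lambda^{\otimes m}.
\]
We expand each $\partial_{b_i}$ by the second identity and apply the Cauchy--Schwarz inequality to the at most $2^{K^2}$ terms. The claim follows since $\int\sum_{0\ne a\subseteq b}h(a)\diff\kappa_\Lambda(b)\le2^K\int h\diff\kappa_\Lambda$ for $h\ge0$.
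\end{proof}

The second lemma shows that, after discarding few clusters, either model alone can supply the weight $\bar\alpha$.

\begin{lemma}[Cleaning]\label{lem:clean}
Let $\Lambda,\Lambda'$ be $\beta$-hereditary. There is a measurable set $\cG\subseteq\cZ_K$ with $\bar\Lambda(\cG^c)\le8J$ such that $\tilde\Lambda\assign1_\cG\Lambda$ and $\tilde\Lambda'\assign1_\cG\Lambda'$ are $\beta$-hereditary, and their cumulant and moment measures satisfy
\begin{equation}\label{eq:clean}
\|\tilde\kappa-\tilde\kappa'\|^2_{\tilde\alpha}+\|\tilde\kappa-\tilde\kappa'\|^2_{\tilde\alpha'}\lesssim J.
\end{equation}
Moreover, it holds
\begin{equation}\label{eq:alt}
J\asymp\|\kappa-\kappa'\|^2_{\kappa+\alpha'}.
\end{equation}
\end{lemma}

\begin{proof}
1. Let $r\assign\mathrm d\bar\kappa/\mathrm d\bar\alpha$ and $w\assign\mathrm d(\kappa-\kappa')/\mathrm d\bar\kappa$, so that $J=\int w^2r\diff\bar\kappa$. The set $\mathcal E\assign\{r\ge\frac12,\ |w|\ge\frac12\}$ satisfies $\bar\kappa(\mathcal E)\le8J$. Let $\cG$ consist of the clusters that have no subcloud in $\mathcal E$. Then $\cG$ is closed under taking nonempty subclouds, and
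\[
\bar\Lambda(\cG^c)\le\bar\kappa(\mathcal E)\le8J,\qquad \bar\kappa(\cG^c)\le2^K\bar\Lambda(\cG^c)\lesssim J.
\]

2. Put $\nu\assign\sum_{m=1}^K(1_\cG\kappa)^{*m}|_{\cZ_K}$. We show $1_\cG\bar\alpha\lesssim\nu$ by induction on the number of points. Assume this for clusters with fewer than $k$ points. On clusters with $k$ points we then have
\[
1_\cG(\bar\alpha-\bar\kappa)\le\sum_{m=2}^K(1_\cG\bar\kappa)^{*m}\lesssim\sum_{m=2}^K\nu^{*m}\lesssim\nu .
\]
On $\{r<\frac12\}$ it holds $\bar\kappa\le\bar\alpha-\bar\kappa$. On $\cG\cap\{r\ge\frac12\}$ it holds $|w|<\frac12$, hence $\bar\kappa\le4\kappa$. This completes the induction.

3. We have $\tilde\kappa\le1_\cG\kappa\le\tilde\Lambda/\beta\le\tilde\kappa/\beta$. Thus $\tilde\Lambda$ is $\beta$-hereditary and $1_\cG\bar\alpha\lesssim\nu\lesssim\tilde\alpha$. The same holds for the primed measures. The measure $\gamma\assign(\kappa-\kappa')-(\tilde\kappa-\tilde\kappa')$ is the cumulant measure of $1_{\cG^c}(\Lambda-\Lambda')$. It satisfies $|\gamma|\le\bar\alpha$, so $\|\gamma\|^2_{\bar\alpha}\le|\gamma|(\cZ_K)\le2^{K+3}J$. Hence $\|\tilde\kappa-\tilde\kappa'\|^2_{\bar\alpha}\lesssim J$. As $\tilde\kappa-\tilde\kappa'$ is concentrated on $\cG$, we obtain \eqref{eq:clean}.

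4. One half of \eqref{eq:alt} follows from $\kappa+\alpha'\le\bar\alpha$. For the other half, $\cG$ contributes at most $CJ$ to the right-hand side since $1_\cG\bar\alpha\lesssim\alpha'$. Its complement contributes at most $\bar\kappa(\cG^c)$ since $|\kappa-\kappa'|\le\kappa+\alpha'$.
\end{proof}

%------------------------------------------------------------------
\section{Comparison with the Bhattacharyya distance}\label{sec:proof}
%------------------------------------------------------------------
Subsection~\ref{sec:poisson} collects known facts on Poisson processes. The two parts of Theorem~\ref{thm:main} are proved in Subsections~\ref{sec:upper} and \ref{sec:lower}. Both proofs add noise to a batch and use the entropy that it dissipates.

\subsection{Poisson calculus}\label{sec:poisson}
Let $G$ grow at most exponentially in $|z|$, and let $s\mapsto\Theta_s$ be a curve of finite measures on $\cZ_K$ that is $C^1$ in total variation. Directly from \eqref{eq:law} we get
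\begin{equation}\label{eq:exp}
\E_\Lambda G(z+Z)=e^{A_\Lambda}G(z),\qquad
\partial_s\E_{\Theta_s}G=\E_{\Theta_s}A_{\partial_s\Theta_s}G .
\end{equation}
The Mecke equation and the Fock space identity \cite[Thms.~4.1 and 18.6]{LP}, applied to $\omega$, state that
\begin{align}
\E_\Lambda\sum_{x\in Z}\phi(x,Z-x)&=\E_\Lambda\int\sum_{x\in c}\phi(x,Z+c-x)\diff\Lambda(c),\label{eq:mecke}\\
\E_\Lambda G^2&=\sum_{m\ge0}\frac1{m!}\int\big(\E_\Lambda D_{c_1}\cdots D_{c_m}G\big)^2\diff\Lambda^{\otimes m}\label{eq:fock}
\end{align}
for non-negative or bounded $\phi$ and $G\in L^2(P_\Lambda)$.

We also need the following consequence of a theorem of Mossel, Oleszkiewicz and Sen.

\begin{lemma}[Reverse hypercontractivity]\label{lem:rh}
Let $\theta\in(0,1)$. Let $Uf(\omega)$ be the expected value of $f$ after deleting each cluster of $\omega$ independently with probability $\theta$ and adding an independent Poisson process with intensity $\theta\Lambda$. Then admissible functions $f$ satisfy
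\[
\E\,(Uf(\omega))^{-\theta}\le\exp\big(-\theta\,\E\log f(\omega)\big).
\]
\end{lemma}

\begin{proof}
On a product of $n$ finite probability spaces, let $U_n$ resample each coordinate independently with probability $\theta$. By \cite[Cor.~1.11]{MOS}, it holds $\|U_nf\|_q\ge\|f\|_p$ whenever $q<p<1$ and $1-\theta\le\frac{1-p}{1-q}$, where $\|f\|_0\assign\exp\E\log f$. We take $p=0$ and $q=-\theta$. The inequality extends to arbitrary probability spaces by conditioning $f$ on finite product partitions.

Now write $\omega$ as a sum of $n$ independent Poisson processes with intensity $\Lambda/n$, which serve as coordinates. With probability tending to one, each of them has at most one cluster. On this event $|U_nf-Uf|\le\|f\|_\infty\,\Lambda(\cZ_K)\,\E|I_n/n-\theta|$, where $I_n$ is the number of resampled coordinates. Letting $n\to\infty$ proves the claim.
\end{proof}

\subsection{Upper bound}\label{sec:upper}
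The next proof adapts the semigroup interpolation behind logarithmic Harnack inequalities \cite{BGL,Wang}. Heredity allows us to undo a little thinning. The entropy dissipated by redoing it pays for a change of the intensity.

\begin{proposition}\label{prop:upper}
If $\Lambda,\Lambda'$ are $\beta$-hereditary, then $\KL(P_{\bar\Lambda/2}|P_\Lambda)\lesssim\|\kappa-\kappa'\|^2_\alpha$.
\end{proposition}

\begin{proof}
We may assume that the right-hand side is finite.

1. Let $\varepsilon\assign\log(1+2^{-K}\beta)$ and $1\le\eta\le e^\varepsilon$. In the sum defining $T_\eta g(c)$ for $c\in\cZ_K$, the coefficient of $g(c)$ is at least $1$, and all others have modulus at most $\beta/2$. Hence $\Lambda T_\eta\ge\Lambda-\frac\beta2\kappa\ge\frac12\Lambda$, and likewise for $\Lambda'$. For $s\in[0,1]$ we set
\[
\eta_s\assign e^{-\varepsilon(1-s)},\quad
\Upsilon_s\assign\tfrac12\Lambda T_{1/\eta_s},\quad
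\Upsilon_s'\assign\tfrac12\Lambda'T_{1/\eta_s},\quad
\Theta_s\assign\Upsilon_s+s\Upsilon_s'.
\]
These are non-negative measures with
\begin{equation}\label{eq:dom}
\Theta_s\ge\Upsilon_s\ge\tfrac14\Lambda\ge\tfrac\beta4\kappa .
\end{equation}

2. Fix an admissible $F$ and put
\[
F_s\assign T_{\eta_s}e^{(1-s)A_\Lambda/2}F,\qquad G_s\assign\log F_s,\qquad u(s)\assign\E_{\Theta_s}G_s .
\]
Both operators are Markov operators, so $F_s$ obeys the same bounds as $F$. We have $u(1)=\E_{\bar\Lambda/2}\log F$. By Jensen's inequality and $\Theta_0T_{\eta_0}=\Lambda/2$, it holds $u(0)\le\log\E_{\Theta_0}F_0=\log\E_\Lambda F$. In view of \eqref{eq:DV}, it suffices to show $u'(s)\lesssim\|\kappa-\kappa'\|_\alpha^2$.

3. From \eqref{eq:thin} and \eqref{eq:inter} we get, for bounded $f$ with $f(0)=0$,
\[
\partial_sF_s=-(\varepsilon R+A_{\Upsilon_s})F_s,\qquad
\partial_s\int f\diff\Theta_s=\varepsilon\int Rf\diff\Theta_s+\int f\diff\Upsilon_s' .
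\]
Write $\E$ for $\E_{\Theta_s}$. For bounded $G$ and $f(c)\assign\E D_cG$, the Mecke equation gives $\int Rf\diff\Theta_s=\E RG$. So \eqref{eq:exp} yields $\partial_s\E_{\Theta_s}G=\E(\varepsilon R+A_{\Upsilon'_s})G$. Since $G_s$ is bounded and $\partial_sG_s$ grows at most linearly in $|z|$, uniformly in $s$, the product rule applies. With $G=G_s$ it gives
\begin{equation}\label{eq:du}
u'(s)=\E(\varepsilon R+A_{\Upsilon_s'})G-\E\frac{(\varepsilon R+A_{\Upsilon_s})F_s}{F_s}=\E A_{\Upsilon_s'-\Upsilon_s}G-\cD,
\end{equation}
where
\[
\cD\assign\varepsilon\,\E\sum_{x\in Z}\psi\big(G(Z-x)-G(Z)\big)+\E\int\psi(D_cG)\diff\Upsilon_s(c).
\]

4. We claim that
\begin{equation}\label{eq:dir}
\E\int(D_cG)^2\diff\Lambda(c)\lesssim\cD .
\end{equation}
By \eqref{eq:dom}, the second term of $\cD$ controls the positive part of $D_cG$. For the negative part, we add the points of $c$ one at a time and obtain
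\[
\big(G(z)-G(z+c)\big)_+^2\le K\sum_{b\subseteq c}\sum_{x\in b}\big(G(z+b-x)-G(z+b)\big)_+^2 .
\]
Integration against $\Lambda$ turns the sum over $b$ into an integral against $\kappa\le\frac4\beta\Theta_s$. By \eqref{eq:mecke}, the expected value is then at most $\frac{4K}\beta\,\E\sum_{x\in Z}(G(Z-x)-G(Z))_+^2\lesssim\cD$. This proves \eqref{eq:dir}.

5. We apply Lemma~\ref{lem:split} to $g(z)\assign\E G(z+Z)$ and $\Delta\assign\Upsilon_s'-\Upsilon_s$, for which $\kappa_\Delta=\frac12\eta_s^{-|\cdot|}(\kappa'-\kappa)$. Using \eqref{eq:dom}, then \eqref{eq:fock} for the functions $D_cG$, and finally \eqref{eq:dir}, we get
\begin{align*}
|\E A_\Delta G|^2
&\lesssim\|\kappa-\kappa'\|_\alpha^2\int\sum_{m=0}^{K-1}\int\big(\E D_{c_1}\cdots D_{c_m}D_cG\big)^2\diff\Theta_s^{\otimes m}\diff\Lambda(c)\\
&\lesssim\|\kappa-\kappa'\|_\alpha^2\;\E\int(D_cG)^2\diff\Lambda(c)\lesssim\|\kappa-\kappa'\|^2_\alpha\,\cD .
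\end{align*}
Now \eqref{eq:du} gives $u'(s)\le C\|\kappa-\kappa'\|_\alpha\sqrt{\cD}-\cD\le\frac14C^2\|\kappa-\kappa'\|_\alpha^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} ii)]
Take $\cG$ from Lemma~\ref{lem:clean}. By \eqref{eq:law} it holds $P_\Lambda\ge e^{-\Lambda(\cG^c)}P_{\tilde\Lambda}$, and likewise for $\Lambda'$. Hence $B(P_\Lambda,P_{\Lambda'})\le4J+B(P_{\tilde\Lambda},P_{\tilde\Lambda'})$. We bound the last term by \eqref{eq:mid} with $P''=P_{(\tilde\Lambda+\tilde\Lambda')/2}$. Both divergences are at most $CJ$ by Proposition~\ref{prop:upper} and \eqref{eq:clean}.
\end{proof}

\subsection{Lower bound}\label{sec:lower}
In this subsection, $\Lambda,\Lambda'$ are arbitrary finite measures and constants depend only on $K$. We begin with the Kullback--Leibler divergence.

\begin{proposition}\label{prop:lower}
It holds $J(\Lambda,\Lambda')\lesssim\KL(P_\Lambda|P_{\Lambda'})$.
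\end{proposition}

\begin{proof}
1. For $s\in[1,2]$ let $\Lambda_s\assign\Lambda+s\bar\Lambda$, $\Lambda_s'\assign\Lambda'+s\bar\Lambda$ and $L_s\assign\mathrm dP_{\Lambda_s}/\mathrm dP_{\Lambda_s'}$. Up to normalization, the density of $P_{\Lambda_s}$ with respect to $P_{\bar\Lambda}$ is the conditional expectation of $\prod_{c\in\omega}(s+\frac{\mathrm d\Lambda}{\mathrm d\bar\Lambda}(c))$ given $Z=z$, and similarly for $\Lambda_s'$. This product has at most $|z|$ factors, all in $[1,3]$. So both densities, their reciprocals and their derivatives in $s$ grow at most exponentially in $|z|$, and we may differentiate under the integral. By \eqref{eq:exp},
\[
-\partial_s\KL(P_{\Lambda_s}|P_{\Lambda_s'})
=\E_{\Lambda_s'}A_{\bar\Lambda}L_s-\E_{\Lambda_s}A_{\bar\Lambda}\log L_s
=\E_{\Lambda_s}\int\psi(D_c\log L_s)\diff\bar\Lambda(c)\eqqcolon\cD_s .
\]
Adding an independent batch with law $P_{\bar\Lambda}$ does not increase the divergence. Hence there is $s\in[1,2]$ with $\cD_s\le\KL(P_\Lambda|P_{\Lambda'})$. We fix it and write $\E\assign\E_{\Lambda_s}$ and $\Delta\assign\Lambda-\Lambda'$.

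2. For a function $\phi$ on $\X\times\cZ$ put
\[
\Phi(c,z)\assign\sum_{x\in c}\phi(x,z+c-x),\qquad
\mathcal V(\phi)\assign\E\int\sum_{x\in c}\phi(x,Z+c-x)^2\diff\bar\Lambda(c).
\]
We claim that, whenever $\mathcal V(\phi)<\infty$,
\begin{equation}\label{eq:stein}
\E\int\Phi(c,Z)\diff\Delta(c)\le3\cD_s+5K\,\mathcal V(\phi).
\end{equation}
First let $|\phi|\le\frac1{2K}$. Applying \eqref{eq:mecke} once for $\Lambda_s$ and once for $\Lambda_s'$, we find
\[
\E\int\Phi\diff\Lambda_s=\E_{\Lambda_s'}\Big[L_s(Z)\sum_{x\in Z}\phi(x,Z-x)\Big]=\E\int\Phi\,e^{D_c\log L_s}\diff\Lambda_s'(c).
\]
Thus $\E\int\Phi\diff\Delta=\E\int\Phi\,(e^{D_c\log L_s}-1)\diff\Lambda_s'$. For $|a|\le\frac12$ and $v\in\R$ it holds
\[
a(e^v-1)-\psi(v)\le-a-\log(1-a)\le a^2.
\]
Since $|\Phi|\le\frac12$ and $\Lambda_s'\le3\bar\Lambda$, we get the bound $3\cD_s+3K\mathcal V(\phi)$. Clipping a general $\phi$ to $[-\frac1{2K},\frac1{2K}]$ changes it by at most $2K\phi^2$. As $|\Delta|\le\bar\Lambda$, this proves \eqref{eq:stein}.

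3. Let $f\assign\mathrm d(\kappa-\kappa')/\mathrm d\bar\alpha$, where we may assume $|f|\le1$. Define
\[
f_x(b)\assign\frac{f(x+b)}{1+|b|},\qquad \phi(x,\cdot)\assign e^{-A_{\Lambda_s}}\Psi_{f_x}.
\]
By \eqref{eq:exp} it holds $\E\phi(x,Z+z)=\Psi_{f_x}(z)$. Therefore
\[
\E\int\Phi\diff\Delta=\int\sum_{x\in c}\Psi_{f_x}(c-x)\diff\Delta(c)=\int\sum_{0\ne b\subseteq c}f(b)\diff\Delta(c)=J .
\]
By \eqref{eq:fock}, followed by \eqref{eq:poly}, the Cauchy--Schwarz inequality and $\Lambda_s\le3\bar\Lambda$,
\begin{align*}
\mathcal V(\phi)&=\sum_{m=0}^{K-1}\frac1{m!}\int\sum_{x\in c}\int\big(D_{c_1}\cdots D_{c_m}\Psi_{f_x}(c-x)\big)^2\diff\Lambda_s^{\otimes m}\diff\bar\Lambda(c)\\
&\lesssim\sum_{m=0}^{K-1}\int f^2\diff\bar\kappa^{*(m+1)}\lesssim\int f^2\diff\bar\alpha=J .
\end{align*}
Now \eqref{eq:stein} for $t\phi$ reads $tJ\le3\cD_s+Ct^2J$. The choice $t=1/(2C)$ finishes the proof.
\end{proof}

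The divergence controls only one of the two error probabilities exponentially. To control both, we smooth the test function, an idea taken from Liu, van Handel and Verd\'u \cite{LHV}. The operator $U$ cannot be applied to a batch, since the clusters are hidden. However, it is a factor of an operation that can.

\begin{proof}[Proof of Theorem \ref{thm:main} i)]
Let $\theta\assign2^{-K}$. Thinning with $\eta=\frac12$ erases any given cluster with probability at least $\theta$. It can therefore be carried out by erasing the cluster with probability $\theta$ and otherwise applying a Markov kernel $\Pi$ from $\cZ_K$ to $\cZ_K\cup\{0\}$. On $\cZ_K$ we set
\[
\Gamma\assign\Lambda\Pi=(1-\theta)^{-1}\Lambda T_{1/2},\qquad\Gamma'\assign\Lambda'T_{1/2}+\theta\Gamma .
\]
For admissible $F$ let $H\assign T_{1/2}e^{\theta A_\Gamma}F$, so that $\E_{\Lambda'}H=\E_{\Gamma'}F$. Let $f(\omega)$ be the expected value of $F$ at the cloud obtained by applying $\Pi$ independently to all clusters of $\omega$ and adding the results. By construction $H(Z)=Uf(\omega)$. Moreover, $\E_\Lambda\log f(\omega)\ge\E_\Gamma\log F$ by Jensen's inequality. The Cauchy--Schwarz inequality, Lemma~\ref{lem:rh} and the concavity of $t\mapsto t^\theta$ give
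\[
\rho(P_\Lambda,P_{\Lambda'})^2\le\E_\Lambda H^{-\theta}\;\E_{\Lambda'}H^\theta
\le\exp\big(-\theta\,(\E_\Gamma\log F-\log\E_{\Gamma'}F)\big).
\]
By \eqref{eq:DV} and Proposition~\ref{prop:lower}, we conclude $2B(P_\Lambda,P_{\Lambda'})\ge\theta\KL(P_\Gamma|P_{\Gamma'})\gtrsim J(\Gamma,\Gamma')$. Finally, $\kappa_\Gamma-\kappa_{\Gamma'}=2^{-|\cdot|}(\kappa-\kappa')$ and $\kappa_{\Gamma+\Gamma'}\le3\bar\kappa$, so $J(\Gamma,\Gamma')\ge12^{-K}J(\Lambda,\Lambda')$.
\end{proof}

%------------------------------------------------------------------
\section{Infinite batches and batches of fixed size}\label{sec:ext}
%------------------------------------------------------------------
The constants in Theorem~\ref{thm:main} do not depend on the total mass, so we can pass to infinite point patterns. Fix measurable windows $W_n\uparrow\X$, and call $\Lambda$ \emph{locally finite} if, for each $n$, the clusters meeting $W_n$ have finite mass. Then $P_\Lambda$ is the law of $\sum_{c\in\omega}c$, and $J\in[0,\infty]$ is defined as before. For $K=1$ the following is classical, see \cite[Thms.~5.5 and 5.6]{Leskela}.

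\begin{corollary}[Kakutani dichotomy]
Let $\Lambda,\Lambda'$ be locally finite and $\beta$-hereditary. Then $B(P_\Lambda,P_{\Lambda'})\asymp J$. In particular, $P_\Lambda\perp P_{\Lambda'}$ if and only if $J=\infty$. If $J<\infty$ and $\Lambda\ll\Lambda'$, then $P_\Lambda\ll P_{\Lambda'}$.
\end{corollary}

\begin{proof}
The restriction of $Z$ to $W_n$ is a batch whose intensity is the image of $\Lambda$ under $c\mapsto c|_{W_n}$, with the empty cloud removed. This intensity dominates the restriction of $\Lambda$ to clusters in $W_n$, and its cumulant measure is the corresponding restriction of $\kappa$. So it is $\beta$-hereditary and Theorem~\ref{thm:main} applies. As $n\to\infty$, the functionals increase to $J$, and the distances increase to $B(P_\Lambda,P_{\Lambda'})$ by martingale convergence.

For the last claim, let $\mathcal S$ be a $P_{\Lambda'}$-null set. By \eqref{eq:mecke} with $\phi(x,z)=1_{\mathcal S}(z+x)$,
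\begin{equation}\label{eq:insert}
z+c\notin\mathcal S\quad\text{for $P_{\Lambda'}\otimes\Lambda'$-almost all }(z,c).
\end{equation}
Since $\kappa'\ll\Lambda'$, a second use of \eqref{eq:mecke} gives $\E_{\Lambda'}\sum_{x\in Z}1_{\mathcal S}(Z-x)=0$. By iteration, the patterns that arise from $\mathcal S$ by adding finitely many points form a null set. Hence we can choose a $P_{\Lambda'}$-null set $\mathcal S$ that carries the singular part of $P_\Lambda$ and is closed under adding points. By \eqref{eq:insert} and $\Lambda\ll\Lambda'$, it holds $D_c1_{\mathcal S}=0$ almost everywhere with respect to $P_\Lambda\otimes\Lambda$. The Poincar\'e inequality $\operatorname{Var}G\le\E_\Lambda\int(D_cG)^2\diff\Lambda$, see \cite[Thm.~18.7]{LP}, implies $P_\Lambda(\mathcal S)\in\{0,1\}$. The value $1$ is excluded since $J<\infty$.
\end{proof}

In \cite{Beier} the number of clusters in a batch is fixed. This changes the answer only by an exponentially small term.

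\begin{theorem}[Fixed batch size]\label{thm:fixed}
Let $M\ge1$ be an integer, and let $\tau,\tau'$ be probability measures on $\cZ_K\cup\{0\}$ with mass at least $\beta$ at $0$. Assume that $\Lambda\assign M\tau|_{\cZ_K}$ and $\Lambda'\assign M\tau'|_{\cZ_K}$ are $\beta$-hereditary. Then
\[
J(\Lambda,\Lambda')\lesssim B\big(\tau^{*M},(\tau')^{*M}\big)\lesssim J(\Lambda,\Lambda')+e^{-M/C}.
\]
\end{theorem}

The proof is given in Appendix~\ref{app}. For clusters thinned with $\eta<1$, the assumptions hold with $\beta=(1-\eta)^K$.

%------------------------------------------------------------------
\section{Examples}\label{sec:ex}
%------------------------------------------------------------------
We now evaluate the functional for the two applications from the introduction. Throughout, $K\ge2$ and $M\ge1$. Constants may depend on $K$, $\eta$ and the parameters $\lambda$, $d$, $s$ below.

\subsection{Unlabeled trajectories}
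Let $\X$ be the disjoint union of $K$ frames $\X_1,\dots,\X_K$, and let $\pi$ be the law of a trajectory in $\X_1\times\dots\times\X_K$. We take $\Lambda_0=M\pi$ in Assumption~\ref{asp} and write $\pi_S$ for the marginal on the frames in $S\subseteq[K]$. For two such laws,
\begin{equation}\label{eq:traj}
J=\sum_{\emptyset\ne S\subseteq[K]}\eta^{|S|}M^2\,\|\pi_S-\pi'_S\|^2_{\alpha_S},\qquad
\alpha_S\assign\sum_{\mathcal P}M^{|\mathcal P|}\bigotimes_{I\in\mathcal P}(\pi_I+\pi_I'),
\end{equation}
where $\mathcal P$ runs over the partitions of $S$. For example, let $K=2$ and let $\pi,\pi'$ be induced by two maps $t,t'$ that preserve a non-atomic probability measure $\mu$. The graphs are null sets for $\mu\otimes\mu$, so $J=2\eta^2M\mu(t\ne t')$, and each particle counts fully. For bounded densities the finest partition dominates instead.

\begin{corollary}[Bounded densities]\label{cor:bounded}
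Let $\pi,\pi'$ have the same marginals $\mu_1,\dots,\mu_K$ and densities $p,p'$ with respect to $\mu_1\otimes\dots\otimes\mu_K$ with values in $[1/\lambda,\lambda]$. Let $p_S,p_S'$ be the marginal densities. Then the distance between the laws of a batch satisfies
\begin{equation}\label{eq:hier}
B\asymp\sum_{|S|\ge2}M^{2-|S|}\,\|p_S-p_S'\|_{L^2}^2 .
\end{equation}
Up to an additive term $Ce^{-M/C}$ in the upper bound, the same holds for batches of exactly $M$ trajectories, and then also for $\eta=1$.
\end{corollary}

\begin{proof}
We have $\alpha_S\asymp M^{|S|}\bigotimes_{k\in S}\mu_k$. For $\eta<1$ the claims follow from Theorems~\ref{thm:main} and \ref{thm:fixed}. For $\eta=1$, the lower bound follows by thinning the data.

For the upper bound, let $p=\sum_Sp^{(S)}$ be the Hoeffding decomposition \cite{Hoeffding}. By orthogonality, the sum in \eqref{eq:hier} is comparable to $\sum_SM^{2-|S|}\|(p-p')^{(S)}\|_{L^2}^2$. Choose $\eta_0<1$, depending only on $K$ and $\lambda$, such that $q\assign\sum_S\eta_0^{-|S|}p^{(S)}$ and its analogue $q'$ take values in $[1/(2\lambda),2\lambda]$. Thin a batch from $q$ with $\eta_0$, and fill up each frame $k$ to $M$ points by independent samples from $\mu_k$. This produces a complete batch from $p$. The operation does not increase $B$, and the sums in \eqref{eq:hier} for $q,q'$ and $p,p'$ are comparable.
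\end{proof}

The case $K=2$, $\eta=1$ is the model of \cite{Beier}, and \eqref{eq:hier} explains the plateau observed there. Every further frame in an interaction costs a factor $M$. For instance, suppose that a process over three frames has the same two-time marginals as a Markov chain. Then detecting its memory takes of the order of $M/\|p-p'\|_{L^2}^2$ batches. For estimation we obtain the following rate.

\begin{corollary}[Minimax rate]
Let each frame be the torus $(\R/\mathbb Z)^d$ and $s>0$. Let $\mathcal H$ be the class of densities $p$ with uniform one-frame marginals, $\frac12\le p\le2$ and $\|p-1\|_{H^s}\le1$. For $N$ batches as in Assumption~\ref{asp} and $n\assign NM^{2-K}$, it holds
\[
\inf_{\hat p}\sup_{p\in\mathcal H}\E\|\hat p-p\|_{L^2}^2\asymp\min\big\{1,\;n^{-2s/(2s+dK)}\big\}.
\]
\end{corollary}

\begin{proof}
Let $m\assign\lceil n^{1/(2s+dK)}\rceil$. Take a smooth $w\ne0$ with mean zero and compact support in $(0,1)^d$. For a small constant $a>0$, the densities
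\[
1+am^{-s}\sum_{j\in\{0,\dots,m-1\}^{dK}}\pm\,w^{\otimes K}(mx-j)
\]
belong to $\mathcal H$, and all their proper marginals are uniform. Changing one sign gives a squared $L^2$ distance of order $m^{-2s-dK}$. By Corollary~\ref{cor:bounded}, the corresponding distance for $N$ batches is $NB\lesssim nm^{-2s-dK}\le1$. So each sign is misclassified with probability bounded away from zero. Assouad's lemma \cite[Thm.~2.12]{Tsybakov} gives a risk of at least $m^{-2s}/C$.

For the upper bound we use $\hat p=1$ if $n\le K$. Otherwise $N\ge K$. For characters $e_1,\dots,e_K$ of the torus, let $Y_k$ be the sum of $e_k$ over the observed points in frame $k$. The joint cumulant of $Y_1,\dots,Y_K$ is $M\eta^K\int(e_1\otimes\dots\otimes e_K)\,p$. By Good's formula \cite{Good}, it equals $\frac1K\E\prod_{k=1}^K\sum_{j=1}^K\zeta^jY_k^{(j)}$, where $\zeta$ is a primitive $K$-th root of unity and $j$ indexes independent batches. Each factor is a centered Poisson integral with $2K$-th absolute moment at most $CM^K$. By H\"older's inequality and averaging over $\lfloor N/K\rfloor$ groups, every Fourier coefficient of $p$ has an unbiased estimator with variance at most $C/n$. Keeping the frequencies up to $m$ gives a risk of at most $C(m^{dK}/n+m^{-2s})$.
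\end{proof}

Next, we answer the question of Bai and Hsing for any number of frames with missed detections. For $K=2$, the condition is the one found in \cite[Thm.~2]{JWX} for samples of unequal sizes.

\begin{corollary}[Single batch]
Let $\pi$ be arbitrary, let $\pi'=\mu$ be the product of its marginals, and let $\eta<1$. The error of the best test from one batch stays bounded away from zero as $M\to\infty$ if and only if $\pi\ll\mu$ and the densities $p_S\assign\mathrm d\pi_S/\mathrm d\mu_S$ satisfy
\[
p_S\in L^2(\mu_S)\quad\text{for }|S|=2,\qquad
\sup_{t>0}\,t^{k/(k-1)}\mu_S(p_S>t)<\infty\quad\text{for }|S|=k\ge3 .
\]
This holds both for Poisson and for fixed batch sizes.
\end{corollary}

\begin{proof}
By Theorems~\ref{thm:main} and \ref{thm:fixed}, we have to decide whether $J$ is bounded in $M$. We use \eqref{eq:alt}. On clouds with one point in each frame of $S$, it holds $\kappa+\alpha'\asymp M\pi_S+M^{|S|}\mu_S$. Setting $p_S\assign\infty$ on the singular part of $\pi_S$, we obtain
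\[
1+J\asymp1+\sum_{|S|\ge2}I_S,\qquad I_S\assign M\int\min\{1,M^{1-|S|}p_S\}\diff\pi_S .
\]
A singular part makes $I_S$ unbounded, so let $\pi\ll\mu$. For $|S|=2$, the term $I_S$ increases to $\int p_S^2\diff\mu_S$. For $|S|=k\ge3$ and $t=M^{k-1}$, we have $I_S=t^{1/(k-1)-1}\int_0^t\pi_S(p_S>v)\diff v$. Since $\frac1{k-1}<1$, this is bounded if and only if $\pi_S(p_S>t)=O(t^{-1/(k-1)})$. By summation over dyadic level sets, the latter is equivalent to $\mu_S(p_S>t)=O(t^{-k/(k-1)})$.
\end{proof}

\subsection{Molecular complexes}
Consider markers of $K$ colours on the torus $(\R/\mathbb Z)^d$. Let $\pi$ be the law of $(X+\sigma G_k)_{k=1}^K$, where $X$ is uniform, the $G_k$ are independent standard Gaussian vectors and $0<\sigma\le1$. Then $\pi_S$ describes a complex carrying the colours in $S$. We compare
\[
\Lambda_0\assign M\sum_{S\ne\emptyset,\ K-|S|\text{ even}}\pi_S
\qquad\text{and}\qquad
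\Lambda_0'\assign M\sum_{S\ne\emptyset,\ K-|S|\text{ odd}}\pi_S .
\]
Only the first model contains full complexes. For $K=2$ we compare dimers with monomers, and for $K=3$ a mixture of trimers and monomers with dimers.

\begin{corollary}[Information in an image]
For these models it holds
\[
B\asymp\frac{M}{(1+M\sigma^d)^{K-1}} .
\]
\end{corollary}

\begin{proof}
The alternating sums cancel on every proper subset of colours, so $\kappa-\kappa'=\eta^KM\pi$. The density of $\pi_S$ is at most $C\sigma^{-d(|S|-1)}$. Half of the mass of $\pi$ lies in a set of volume at most $C\sigma^{d(K-1)}$. Hence its density $p$ satisfies $\int p^2\asymp\sigma^{-d(K-1)}$. On clouds with one point of each colour, the density of $\bar\alpha$ lies between constant multiples of $Mp+M^K$ and $M\sigma^{-d(K-1)}(1+M\sigma^d)^{K-1}$. The first bound gives $J\lesssim\min\{M,M^{2-K}\int p^2\}$, and the second gives the matching lower estimate.
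\end{proof}

For dimers the information saturates at $M\asymp\sigma^{-d}$. For $K\ge3$ it peaks there and then decays to zero. In this case, one image separates the two models with vanishing error exactly when $1\ll M\ll\sigma^{-d(K-1)/(K-2)}$.

%------------------------------------------------------------------
\section{Conclusion and outlook}\label{sec:con}
%------------------------------------------------------------------
We have shown that, in the presence of missed detections, the information in a batch is given up to constants by one explicit integral of its first $K$ cumulant measures. No regularity of the cluster laws is needed.

Several questions remain open. Our constants grow with $K$, so long image sequences and clusters of unbounded size are not covered. They also degenerate as $\eta\to1$, and Remark~\ref{rem:perfect} shows that a formula for perfect detection must account for conserved counts. Finally, the proof of the lower bound does not provide a fast test, and it would be useful to attain the exponent $J$ with a tractable one.

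\appendix
%------------------------------------------------------------------
\section{Proof of Theorem \ref{thm:fixed}}\label{app}
%------------------------------------------------------------------
Let $Q\assign\tau^{*M}$, $Q'\assign(\tau')^{*M}$ and $V\assign\|Q-Q'\|^2_{Q+Q'}$, so that
\[
2\big(1-\rho(Q,Q')\big)\le V\le4\big(1-\rho(Q,Q')\big).
\]
We may assume $\beta\le\frac12$ and write $\tau=\beta\delta_0+(1-\beta)\hat\tau$. Then $Q$ and $P_\Lambda$ are mixtures of the measures $\hat\tau^{*n}$. The weights are binomial, $\Bin_M(n)$, and Poisson, $\Poi_{\bar n}(n)$, both with mean $\bar n\assign(1-\beta)M$. The same weights occur for $\tau'$. Their ratio is $\Poi_{\beta M}(M-n)/\Poi_M(M)$, so Stirling's formula gives
\begin{equation}\label{eq:ratio}
C^{-1}e^{-C(n-\bar n)^2/M}\le\frac{\Bin_M(n)}{\Poi_{\bar n}(n)}\le C,\qquad0\le n\le M .
\end{equation}
In particular, $Q\le CP_\Lambda$ and $Q'\le CP_{\Lambda'}$. The first lemma treats large distances and the other two treat small ones.

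\begin{lemma}\label{lem:A1}
It holds $1+B(Q,Q')\asymp1+J$.
\end{lemma}

\begin{proof}
The lower bound follows from $\rho(Q,Q')\le C\rho(P_\Lambda,P_{\Lambda'})$ and Theorem~\ref{thm:main}. For the upper bound, let $t\assign4B(P_\Lambda,P_{\Lambda'})+6\lesssim1+J$. If $t>\beta^2M$, we use $\rho(Q,Q')\ge\beta^M$. Otherwise, $|n-\bar n|\le\sqrt{tM}$ implies $n\le M$, and the remaining $n$ have Poisson mass at most $2e^{-t/2}$. By \eqref{eq:ratio},
\[
\tfrac12e^{3-t/2}=\tfrac12\rho(P_\Lambda,P_{\Lambda'})^2\le(P_\Lambda\wedge P_{\Lambda'})(\cZ)\le Ce^{Ct}(Q\wedge Q')(\cZ)+4e^{-t/2}.
\]
Since $\frac12e^3>5$ and $(Q\wedge Q')(\cZ)\le\rho(Q,Q')$, we get $B(Q,Q')\lesssim t$.
\end{proof}

\begin{lemma}\label{lem:A2}
It holds $V\lesssim J+e^{-M/C}$.
\end{lemma}

\begin{proof}
Replacing the clusters outside the set $\cG$ from Lemma~\ref{lem:clean} by $0$ changes $Q$ and $Q'$ by at most $8J$ in total variation distance. This distance bounds $1-\rho$, and $\sqrt{1-\rho}$ is a metric. So we may pass to the cleaned models, keeping the original value of $J$.

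Let $\tau_t\assign(1-t)\tau+t\tau'$ with associated measures $Q_t,\kappa_t,\alpha_t$. As $2^K\alpha_t$ dominates $\alpha$ or $\alpha'$, \eqref{eq:clean} gives $\|\kappa-\kappa'\|^2_{\alpha_t}\lesssim J$. For $|G|\le1$ and $g(z)\assign\int G(z+\cdot)\diff\tau_t^{*(M-1)}$, it holds $\partial_t\int G\diff Q_t=A_{\Lambda'-\Lambda}\,g(0)$.

Put $\tilde D_c\assign D_c-\int D_{c'}\diff\tau_t(c')$. Then $\tilde D_{c_1}\cdots\tilde D_{c_m}g(0)$ is a Hoeffding component of order $m$ of $G(c_1+\dots+c_{M-1+m})$, and orthogonality gives
\[
\binom{M-1+m}{m}\int\big(\tilde D_{c_1}\cdots\tilde D_{c_m}g(0)\big)^2\diff\tau_t^{\otimes m}\le\int G^2\diff\tau_t^{*(M-1+m)} .
\]
Since $D_c=\tilde D_c-\tilde D_0$ and $\tau_t(\{0\})\ge\beta$, the same holds with $D$ in place of $\tilde D$, up to a constant. Lemma~\ref{lem:split} and $\kappa_t\le M\tau_t/\beta$ now yield
\[
\Big|\partial_t\int G\diff Q_t\Big|^2\lesssim J\sum_{j=0}^{K-1}\int G^2\diff\tau_t^{*(M+j)}\lesssim J\Big(\int G^2\diff Q_t+e^{-M/C}\Big).
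\]
In the last step we used that $\Bin_{M+j}(n)\lesssim\Bin_M(n)$ for $n\le(1-\beta/2)M$, and that the other $n$ have mass at most $Ce^{-M/C}$.

Take $G\assign\mathrm d(Q-Q')/\mathrm d(Q+Q')$. Applying the estimate to $G^2$ and using Gronwall's lemma, we get $\int G^2\diff Q_t\lesssim V+J+e^{-M/C}$. Applying it to $G$ and integrating over $t$ gives $V^2\lesssim J(V+J+e^{-M/C})$, which implies the claim.
\end{proof}

\begin{lemma}\label{lem:A3}
If $J\le J_0$, then $J\lesssim V$ with a constant that also depends on $J_0$.
\end{lemma}

\begin{proof}
Consider signed measures on $\cZ_K\cup\{0\}$ with convolution truncated at $K$ points. Measures without mass at $0$ are nilpotent, so the exponentials and logarithms below are polynomials. Let $\nu\assign\delta_0+\bar\alpha=e^{\bar\kappa}$. By Jensen's inequality and $\nu*\nu\le2^K\nu$, it holds $\|\gamma*\gamma'\|_\nu\lesssim\|\gamma\|_\nu\|\gamma'\|_\nu$. Hence these polynomials are Lipschitz on sets that are bounded in $\|\cdot\|_\nu$.

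For bounded $f$ on $\cZ_K\cup\{0\}$, let $G\assign e^{-A_\Lambda}\Psi_f$. By \eqref{eq:fock} and \eqref{eq:poly}, it holds $\E_\Lambda G^2\lesssim\int f^2\diff\nu$. Again by \eqref{eq:poly}, $A_\Lambda$ acts on the coefficient $f$ as the adjoint of convolution with $\kappa$. Thus $G=e^{-A_{\Lambda'}}\Psi_{f'}$, where $f'$ arises from $f$ by the adjoint of convolution with $e^{\kappa'-\kappa}$. As $J\le J_0$, this operator is bounded, and also $\E_{\Lambda'}G^2\lesssim\int f^2\diff\nu$. By \eqref{eq:ratio} we conclude $\int G^2\diff(Q+Q')\lesssim\int f^2\diff\nu$.

On the other hand, $\int G\diff Q=\int f\diff v$ and $\int G\diff Q'=\int f\diff v'$ for
\[
v\assign e^{-\kappa}*(\delta_0+\kappa/M)^{*M},\qquad v'\assign e^{-\kappa}*(\delta_0+\kappa'/M)^{*M}.
\]
The Cauchy--Schwarz inequality and duality give $\|v\|_\nu+\|v'\|_\nu\lesssim1$ and $\|v-v'\|_\nu^2\lesssim V$. Since $\|\kappa/M\|_\nu^2\le2^K$, the measure $\ell\assign\log(\delta_0+\kappa/M)$ and its analogue $\ell'$ are bounded in norm. Therefore
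\[
\sqrt J=M\|e^{\ell}-e^{\ell'}\|_\nu\lesssim M\|\ell-\ell'\|_\nu=\|\log v-\log v'\|_\nu\lesssim\|v-v'\|_\nu\lesssim\sqrt V.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
By Lemma~\ref{lem:A1}, there is $J_0=J_0(K,\beta)$ such that $J\lesssim B(Q,Q')$ for $J>J_0$. For $J\le J_0$, Lemma~\ref{lem:A3} gives $J\lesssim V\le4B(Q,Q')$.

If $\rho(Q,Q')\ge\frac12$, then $B(Q,Q')\le V$, and Lemma~\ref{lem:A2} gives the upper bound. Otherwise $1\le V\lesssim J+e^{-M/C}$, and the upper bound follows from Lemma~\ref{lem:A1}.
\end{proof}

\end{document}
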